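# Self-authenticating network codes: key distribution over unknown acyclic networks with node-based adversarial errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple key-cast over acyclic networks in which every node is $d$-vertex connected from an honest source. A static adversary, acting in topological order, observes $\ell_o$ nodes, jams $\ell_e$ nodes, and both observes and jams $\ell_{oe}$ nodes. Sayyari and Langberg achieve the worst-case key-capacity $C=d-\ell_o-\ell_e-2\ell_{oe}$ by sending separate verification data from the source to every node. This requires knowledge of the topology and a blocklength linear in the number of nodes $|\mathcal V|$.

We show that neither is needed. Under the same connectivity thresholds, one polynomial-time code, in which each node knows only the labels of its neighbors, delivers keys of $nC$ symbols using $n+O(d^4\log 2n)$ symbols per edge. Symbols of $O(\log(dn|\mathcal V|/\epsilon))$ bits suffice for failure probability $\epsilon$. Secrecy is perfect when no errors are injected and holds up to $\epsilon$ under active attack. For fixed $d$, we also show that $\Omega(\log(|\mathcal V|/\epsilon))$ bits per edge are necessary, in the worst case, to beat the rate of plain error correction.

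The main tool is an information-theoretic authentication scheme that is closed under linear combinations and authenticates its own keys and tags. On the same networks, it gives secret sharing against $t$ Byzantine nodes at connectivity $2t+1$, and capacity-achieving multicast without pre-shared keys.

**Index Terms:** Multiple Key-Cast, Network Coding, Adversarial Errors, Network Secret Sharing, Authentication.

## I. Introduction

A source can give a secret key to a distant node by splitting it over vertex-disjoint paths. Doing this separately for every node requires a map of the network, and the edges near the source carry a load proportional to the network size. Against passive adversaries, network coding removes both costs. In the schemes of [2], [4], each node interpolates a short polynomial from the symbols of its parents and passes one evaluation to each child. The same local rule works on every sufficiently connected acyclic network.

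Sayyari and Langberg [1] extended the rate guarantee of these schemes to active node-based adversaries. They achieve the rate
$$C=d-\ell_o-\ell_e-2\ell_{oe}$$
by letting each node test its incoming packets with a private hash. The hash key and the correct hash values are sent to each node separately over disjoint paths, so both costs return. If the source has $d^2$ outgoing edges, the independent hash keys alone force a blocklength of at least $(|\mathcal V|-1)/d^2$. For keys of fixed length, this is the same order of growth as serving each node separately.

The natural remedy is to regenerate the verification data from hop to hop, as is done with the key material. This appears circular. A node would receive its verification key from the very parents it has to check. That key then needs its own tags, and those tags need protection for the next hop. Nesting the protections makes the packets grow with the depth of the network.

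Our main contribution is a way to close this circle with packets of fixed length. Lemma 1 extends any linear family of packets so that *one genuine packet outside the adversary's view detects a change to any part of any other packet*, including the parts used for checking. Linear combinations of genuine packets are again genuine. A node can therefore rebuild both its data and its ability to verify, and pass both on.

We use this to convert adversarial errors into erasures with an additive overhead that contains no term in the network size, apart from the symbol length (Theorem 2). Multiple key-cast at rate approaching $C$ follows (Theorem 3). The table compares the schemes for a payload of $n$ symbols per edge. All three use a field of size at least $|\mathcal V|$.

| Scheme | Limiting rate | Connectivity for $t$ Byzantine nodes | Needs the topology | Extra symbols per edge |
|---|---|---|---|---|
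| Local error correction, as in [7] | $C-\ell_e-\ell_{oe}$ | $3t+1$ | no | none |
| Pre-distributed hashes [1] | $C$ | $2t+1$ | yes | linear in $\lvert\mathcal V\rvert$ |
| Theorem 3 | $C$ | $2t+1$ | no | $O(d^4\log 2n)$ |

Because our code is local, it also tolerates any total number of unobserved jammed nodes, provided no node has more than $\ell_e$ of them as parents. Its secrecy under active attack is statistical, since we make no claim about the adversary's view after a decoding failure.

Section II reviews related work and Section III defines the model. Section IV constructs self-authenticating packets. Section V applies them to key-cast, secret sharing and multicast, and gives the converse. Section VI concludes. Full proofs are in the appendices.

## II. Related Works

### A. Key-cast and network secret sharing

Key dissemination by network coding was studied by Langberg and Effros [3]. The rate $d-\ell_o$ against $\ell_o$ passive nodes is due to [2]. The underlying symmetric polynomials appear in Blom's key distribution [5], in product-matrix regenerating codes [6], and in the network secret sharing of Shah, Rashmi and Ramchandran [4]. We use this passive code for the key material.

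In this code each node receives a Reed–Solomon word, so errors can be corrected locally [7]; see also the active extension in [4]. Correction costs two edges per jammed parent. The scheme of [1] costs one, and is the closest earlier result to ours.

### B. Byzantine network coding and storage

Zhang et al. [8] use pairwise hashes between the packets on a fixed set of parallel paths. Our decoding rule, a self-check followed by cross-checks, comes from their work and from [1].

Tian et al. [9] convert node errors into erasures using secrets shared in advance between the source and each node. Homomorphic MACs [10] also assume pre-distributed keys. In distributed storage, [11], [12] check inner products of packets against a protected hash table. Kehdi and Li [13] propose sending vectors orthogonal to the data through the network itself. Our checks are also inner products, but we require no table or prior keys, and we prove that the checking vectors are themselves protected.

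### C. Robust secret sharing

Rabin and Ben-Or [14] authenticate shares with pairwise tags, and algebraic manipulation detection codes [15] detect blind additive errors. Closest to Lemma 1 is the locally identifiable secret sharing of Ishai, Ostrovsky and Seyalioglu [16]. It uses pairwise inner-product checks to detect any change to a share, including its authentication data. Its shares are dealt to a fixed set of parties and grow linearly with their number. We need one short encoding whose guarantee covers all linear combinations of the packets.

Theorem 2 also uses two standard devices: authentication keys taken from a polynomial [17], and the restriction of a multilinear polynomial to a random curve [18].

## III. System Model

*a) Notation.* We write $\mathbb F=\mathbb F_q$, and $\operatorname{col}M$ for the column space of a matrix $M$. For a subspace $\mathcal A$, the restriction of the map $c\mapsto Mc$ to $\mathcal A$ is $M|_{\mathcal A}$. We use the Schwartz–Zippel lemma: a nonzero polynomial of total degree $\delta$ vanishes on at most a $\delta/q$ fraction of all points.

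*b) Network.* The network $(\mathcal V,\mathcal E)$ is a directed acyclic multigraph with one source $s$. At blocklength $N$, each edge carries $N$ symbols of $\mathbb F$. The terminals $\mathcal T$ have no outgoing edges and are partitioned into sets $\mathcal T_i$.

Throughout, every node $v\ne s$ is *$d$-vertex connected*: there are $d$ paths from $s$ to $v$ that share no edge and no inner node. We use only one consequence. Each $v\ne s$ has $d$ incoming edges, no two of which leave the same non-source node. Node $v$ *designates* any $d$ such edges.

*c) Labels.* Assume $q>2|\mathcal V|+d$. Each node $v\neq s$ has a label $\rho_v$, each set $\mathcal T_i$ has a label $\tau_i$, and $d$ labels are reserved for the source. All labels are distinct nonzero elements of $\mathbb F$. A designated edge $e$ leaving $u\ne s$ has label $\rho_e=\rho_u$. The designated edges from $s$ to a given node receive distinct reserved labels. The label information of a terminal includes the label of its set.

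*d) Adversary.* The adversary is computationally unbounded and knows the network and the code. Before communication begins, it chooses disjoint sets $\beta_o,\beta_e,\beta_{oe}\subseteq\mathcal V\setminus\{s\}$. We require $|\beta_o|\le\ell_o$ and $|\beta_{oe}|\le\ell_{oe}$, and that every node has at most $\ell_e$ parents in $\beta_e$. The last condition is weaker than the bound $|\beta_e|\le\ell_e$ of [1].

The adversary sees everything received by $\beta_{\rm obs}=\beta_o\cup\beta_{oe}$. It corrupts the edges leaving $\beta_{\rm jam}=\beta_e\cup\beta_{oe}$, either by adding errors (*additive model*) or by replacing the symbols (*overwrite model*).

Nodes are processed in a topological order of the adversary's choice. The corruptions on the edges entering $v$ may depend on everything observed at nodes before $v$. In [1], a corruption at $u$ may depend on the observed non-descendants of $u$. Our convention covers every such strategy whose dependencies are not circular.

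Put
$$k=d-\ell_e-\ell_{oe},\qquad \ell=\ell_o+\ell_{oe},\qquad C=k-\ell .$$
We assume the connectivity thresholds of [1], which can be written as
$$k>\ell\quad\text{(additive model)},\qquad k>\ell+\ell_e\quad\text{(overwrite model)}.\tag{1}$$
Under (1), $C$ is the worst-case key-capacity of $d$-vertex connected networks [1], [8].

*e) Key-codes.* As in [1], only the source is randomized. Each key $K_i$ is a uniformly distributed function of its randomness.

**Definition 1 ($\epsilon$-secure).** A key-code is $\epsilon$-secure if the following hold for every adversary.

- **Reliability:** With probability at least $1-\epsilon$, all terminals decode their keys.
- **Secrecy:** If $\beta_{\rm obs}\cap\mathcal T_i=\emptyset$, there is a random variable independent of $K_i$ that equals the adversary's view with probability at least $1-\epsilon$. If the adversary alters no symbol, its view itself is independent of $K_i$.

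The definition in [1] asks for perfect secrecy, and the proof there evaluates the view formed by correctly decoded shares. That view is exactly independent of the key for our code as well.

**Definition 2 (Oblivious).** A code is oblivious if the source's random choices do not depend on the network, and each node's operations depend on the network only through its incident edges, its own labels, and its neighbors' labels. The parameters $d,\ell_o,\ell_e,\ell_{oe},q,N$ are common knowledge.

## IV. Self-Authenticating Packets

In a linear code the source holds a matrix $M$, and the genuine packet with header $c$ is $Mc$. An adversary that has seen some packets knows $M|_{\mathcal A}$, where $\mathcal A$ is the span of their headers.

**Lemma 1 (Self-authentication).** *For all $h,m\ge1$, there are a randomized encoder and a fixed symmetric relation, called agreement, on header–packet pairs with the following properties. The encoder extends any $P\in\mathbb F^{m\times h}$ to a matrix $M\in\mathbb F^{(3m+10h)\times h}$ whose first $m$ rows are $P$. For every $P$ and every subspace $\mathcal A\subseteq\mathbb F^h$:*

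1. *$(c,Mc)$ agrees with $(c',Mc')$ for all $c,c'$.*
2. *The distribution of $M|_{\mathcal A}$ depends on $P$ only through $P|_{\mathcal A}$.*
3. *Let $c\in\mathbb F^h$, let $c'\notin\mathcal A$, and let the error $\Delta$ be any function of $M|_{\mathcal A}$. Each of the following events has probability at most $40h^2/q$:*
   - *(a) $\Delta\ne0$ and $(c,Mc+\Delta)$ agrees with $(c',Mc')$;*
   - *(b) $\Delta\ne0$ and $(c',Mc'+\Delta)$ agrees with itself.*

*Proof sketch:* The encoder appends two random matrices $A,B$ that satisfy two bilinear equations. Given $B$, the matrix $A$ is uniform in an affine space and serves as a key for checking $B$. A counting argument shows that the roles can be reversed at small cost in probability. Either equation alone would miss some errors. The second equation is shifted so that, for almost all $A$ and $B$, no error is missed by both. See Appendix A. ∎

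To use the lemma in a network, let $h=k(k+1)/2$. Let $c(x,y)\in\mathbb F^h$ list the polynomials $x^iy^i$ for $0\le i<k$ and $x^iy^j+x^jy^i$ for $0\le i<j<k$. Each row of $Mc(x,y)$ is then a symmetric polynomial of degree less than $k$ in each variable. The *true state* of node $v$ is
$$S_v(x)=Mc(x,\rho_v).$$
By symmetry, $S_u(\rho_v)=S_v(\rho_u)$.

**Algorithm 1: Self-authenticating share delivery**

*Input:* a polynomial $f(x)$ of degree less than $k$ with coefficients in $\mathbb F^m$.

1. The source draws $P$ uniformly subject to $Pc(x,0)=f(x)$, and encodes it into $M$ by Lemma 1.
2. A designated edge $e$ into $v$ carries $S_v(\rho_e)$, with the implied header $c(\rho_e,\rho_v)$. The source computes this packet from $M$. Any other parent evaluates its own state at $\rho_v$.
3. Node $v$ discards each packet that does not agree with itself.
4. It accepts each remaining packet that agrees with at least $k$ remaining packets, itself included.
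5. It interpolates its state from $k$ accepted packets and outputs the first $m$ entries of the value at $0$.

**Theorem 1 (Share delivery).** *In the model of Section III under (1), Algorithm 1 is oblivious and has blocklength $3m+5k(k+1)$. With probability at least $1-40d^6|\mathcal V|/q$, every node $v$ recovers $S_v$ and outputs $f(\rho_v)$, even if the adversary knows $f$. For any set $\mathcal D$ of fewer than $k$ non-source nodes, the distribution of $(S_u)_{u\in\mathcal D}$ depends on $f$ only through $(f(\rho_u))_{u\in\mathcal D}$.*

*Proof sketch:* At most $k-1$ designated edges into $v$ are exposed to the adversary. On the other edges, the self-check removes all errors. A wrong packet can therefore collect at most $k-1$ agreements, while the packets from unjammed parents collect at least $k$. See Appendix B. ∎

## V. Key-Cast at Capacity with Short Blocks

Algorithm 1 loses a constant factor in rate. We therefore use it only for a small amount of verification data, which in turn protects a long payload.

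A *packet scheme* is defined as follows. The source holds $X\in\mathbb F^{n\times\kappa}$. The label of each node $v$ includes a public matrix $G_v$ with $\kappa$ rows and independent columns. Each edge carries a pair $(c,z)\in\mathbb F^\kappa\times\mathbb F^n$, where the header $c$ is either transmitted or implied by the labels. A pair arriving at $v$ is *genuine* if $c\in\operatorname{col}G_v$ and $z=Xc$. Each node computes its outgoing pairs from the pairs it keeps, and possibly from private coins.

Let $r=\lceil\log_2(n+1)\rceil$.

**Theorem 2 (From errors to erasures).** *In the model of Section III under (1), every packet scheme has an oblivious auxiliary code using at most $27\kappa rd^2$ symbols per edge with the following properties.*

1. *For every $X$, even one known to the adversary, with probability at least*
$$1-\frac{41d^6|\mathcal V|+r|\mathcal E|}{q}$$
*all nodes compute their auxiliary transmissions correctly and keep exactly the genuine pairs they receive.*
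2. *The joint distribution of the correct auxiliary transmissions into observed nodes depends on $X$ only through $(XG_u)_{u\in\beta_{\rm obs}}$.*

*Proof sketch:* Each node uses a multilinear hash whose key is a point on a random curve of degree less than $k$. All correct hash values are then determined by one polynomial of degree less than $rk$. Algorithm 1 distributes tagged shares of its coefficients. The parents of $v$ use these shares to reveal only the values that $v$ needs. See Appendix C. ∎

Our main result follows.

**Theorem 3 (Oblivious multiple key-cast).** *Assume (1). For every $n\ge1$ there is an oblivious key-code with keys of $nC$ symbols and blocklength*
$$N\le n+27rd^4$$
*that is $\epsilon$-secure, with*
$$\epsilon=42\,r\,d^6\,|\mathcal V|/q,$$
*on every labeled acyclic network in which all nodes are $d$-vertex connected from the source. When $\epsilon<1$, the expected computation per node and per edge is polynomial in $n$, $d$ and $\log q$.*

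*Proof sketch:* Apply Theorem 2 to the passive code of [2], [4] with polynomials of degree less than $k$. This code tolerates $\ell_e+\ell_{oe}$ erasures at each node. See Appendix D. ∎

**Remark 1.** For keys of $b$ bits, put $r=\lceil\log_2(b+1)\rceil$ and take $q$ within a factor of two above $42rd^6|\mathcal V|/\epsilon$. Each edge then carries
$$b/C+O\big(d^4r\log(dr|\mathcal V|/\epsilon)\big)$$
bits. Choosing $q$ requires only an upper bound on $|\mathcal V|$.

**Corollary 1 (Network secret sharing).** *Under the assumptions of Theorem 3, and with the same $N$ and $\epsilon$, the source can obliviously share any secret of $nC$ symbols. Except with probability $\epsilon$, every node obtains a share of $nC$ symbols, and the adversary's view equals a variable whose distribution does not depend on the secret. Any $\ell+1$ correct shares determine the secret.*

**Remark 2.** For $t$ Byzantine nodes, that is, $\ell_o=\ell_e=0$ and $\ell_{oe}=t$, condition (1) is $d\ge2t+1$. The network may also be read as the history of a storage system, in which each newcomer takes a fresh label and downloads once from $d$ earlier nodes. If at most $t$ nodes are ever corrupted, an honest majority of helpers suffices without a trusted hash table. The overhead in bits is logarithmic in the number of repairs.

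Theorem 2 also applies to random linear network coding [19]. On sufficiently connected networks, and against our limited-view adversary, it replaces the pre-shared secrets of [9].

**Corollary 2 (Multicast without secrecy).** *In the model of Section III under (1), suppose that $|\beta_e|\le\ell_e$ and that nodes have private coins. Let $\kappa$ be the least min-cut from $s$ to a terminal after deleting at most $\ell_e+\ell_{oe}$ other nodes. Given $\kappa$, an oblivious code multicasts $n\kappa$ symbols with blocklength at most $n+28\kappa rd^2$ and error probability at most*
$$\big(41d^6|\mathcal V|+(r+|\mathcal T|)|\mathcal E|\big)/q.$$
*The limiting rate $\kappa$ is optimal for the given network.*

Finally, we show that logarithmic growth in $|\mathcal V|/\epsilon$ is unavoidable beyond the error-correction rate
$$C_0=\max\{0,\,C-\ell_e-\ell_{oe}\}.$$

**Theorem 4 (Converse).** *Assume (1), $\ell_e+\ell_{oe}\ge1$ and $0<\epsilon\le1/8$. For every number of terminals $|\mathcal T|$, there is a $d$-vertex connected acyclic network with $|\mathcal T|+d+1$ nodes and one terminal set with the following property. Every $\epsilon$-secure key-code for it, oblivious or not, whose key takes at least $2q^{NC_0}$ values satisfies*
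$$N\log_2q\ \ge\ \frac1{\ell_e+\ell_{oe}}\log_2\frac{|\mathcal T|}{8\epsilon}.$$

*Proof sketch:* Above the rate $C_0$, a constant fraction of the terminals can, on average, be misled by some corruption. The adversary makes an independent guess at each terminal. See Appendix E. ∎

In particular, fix $t$, a connectivity $2t<d\le3t$, and a key length. By Theorems 3 and 4, the worst-case cost of key-cast against $t$ Byzantine nodes is $\Theta(\log(|\mathcal V|/\epsilon))$ bits per edge.

## VI. Conclusion

On acyclic networks in which every node is $d$-vertex connected, the worst-case key-capacity against active node-based adversaries can be approached by a local, $\epsilon$-secure code. The source need not know the network or address its nodes individually, because the verification data regenerates itself at each hop.

Several questions remain open. We have not optimized the factor $d^4$, and we do not know whether the factor $\log n$ is necessary. We also do not know whether short blocks allow secrecy to remain perfect after a decoding failure. Partially connected relays, and adversaries that keep observing new nodes, are outside our analysis.

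## Appendix A: Proof of Lemma 1

### Encoding

Let $\nu=5h+m$. Split the coordinates of $\mathbb F^\nu$ into five blocks of size $h$ and one of size $m$. Let $E_0,\dots,E_4\in\mathbb F^{\nu\times h}$ and $E_*\in\mathbb F^{\nu\times m}$ be the coordinate embeddings of these blocks. Let $J$ be the permutation matrix with
$$JE_i=E_{i+1\bmod5},\qquad JE_*=E_*.$$

Fix $P$. Consider pairs $A,B\in\mathbb F^{\nu\times h}$ that satisfy
$$A^TB=0,\qquad (JA+E_2+E_*P)^T(B+E_3)=0.\tag{2}$$
Define
$$U=[\,A,\ JA+E_2+E_*P\,],\qquad W=[\,B,\ J^T(B+E_3)\,].$$
For fixed $A$, system (2) prescribes the value of $U^TB$. For fixed $B$, it reads
$$W^TA=\begin{pmatrix}0\\-(B+E_3)^T(E_2+E_*P)\end{pmatrix}.\tag{3}$$

Call $A$ *regular* if $[U,JU,E_*]$ has full column rank. Call $B$ *regular* if $[W,J^TW]$ has full column rank. Regularity of $B$ does not involve $P$.

The pair $(A,B)=(E_0,E_4)$ satisfies (2). Both matrices are regular, because for this pair
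$$[U,JU,E_*]=[E_0,\ E_1+E_2+E_*P,\ E_1,\ E_2+E_3+E_*P,\ E_*],$$
$$[W,J^TW]=[E_4,\ E_3+E_2,\ E_3,\ E_2+E_1].$$

The encoder draws a uniform regular $B$, and then a uniform solution $A$ of (3). It stacks $P,A,B$ to form $M$. A uniform $B$ is regular with probability at least $1-4h/q$, so rejection sampling is efficient for $q\ge8h$.

### Agreement

Write packets as $z=(p,a,b)$ and $z'=(p',a',b')$. Define
$$\Phi(c,z;c',z')=\Big(a^Tb',\ \ (Ja+E_2c+E_*p)^T(b'+E_3c')\Big).$$
Two pairs agree if $\Phi$ vanishes on them in both orders. Property 1 follows from (2).

### Security Proof

The distribution of $B$ does not depend on $P$. Given a regular $B$, the matrix $W^T$ has a right inverse. By (3), we can therefore write
$$A=Q_1(E_2+E_*P)+Q_2Z.\tag{4}$$
Here $Q_1,Q_2$ depend only on $B$, the columns of $Q_2$ form a basis of $\ker W^T$, and $Z$ is a uniform matrix. Thus $Ac$ depends on $P$ only through $Pc$. This proves Property 2.

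### Counting solutions

We may assume $q>40h^2$, since otherwise Property 3 is trivial. Let $\Omega_A$ be the set of solutions of (2) with $A$ regular, and $\Omega_B$ the set with $B$ regular. A regular matrix has exactly $q^{(\nu-2h)h}$ partners. Hence the encoder's output is uniform on $\Omega_B$, and
$$|\Omega_A|,\ |\Omega_B|\le\Lambda:=q^{2\nu h-2h^2}.$$

**Claim A.1.** $|\Omega_A\cap\Omega_B|\ge(1-18h^2/q)\Lambda$.

*Proof:* Choose maximal minors $g_1(A)$ of $[U,JU,E_*]$, $g_2(B)$ of $[W,J^TW]$, and $\delta(B)$ of $W$, all nonzero at $(E_0,E_4)$. Their degrees are at most $4h$, $4h$ and $2h$.

Let $Y$ consist of the $\nu-2h$ rows of $A$ whose indices are not used by $\delta$. If $\delta(B)\ne0$, every choice of $Y$ extends to a unique solution $A(B,Y)$ of (3). By Cramer's rule, the entries of $\delta(B)A(B,Y)$ are polynomials in $(B,Y)$ of degree at most $2h+1$. Consequently,
$$\delta(B)\cdot g_2(B)\cdot\delta(B)^{4h}g_1\big(A(B,Y)\big)$$
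is a polynomial of degree at most $6h+4h(2h+1)\le18h^2$.

This polynomial is nonzero at the point given by $(E_0,E_4)$. There are $\Lambda$ points $(B,Y)$, and distinct points where it is nonzero give distinct elements of $\Omega_A\cap\Omega_B$. The Schwartz–Zippel lemma proves the claim. ∎

### Forgery Probability

Fix one of the events (a) and (b). Write $\Delta=(\Delta_p,\Delta_a,\Delta_b)$, and extend this function by zero wherever it is undefined. We count the solutions of (2) on which the event occurs.

*Case 1: $\Delta_b\ne0$.* We count within $\Omega_B$. Fix a regular $B$ and the value of $A|_{\mathcal A}$, which together fix $\Delta$. By (4), and because $c'\notin\mathcal A$, the vector $Ac'$ is uniform on a coset of $\ker W^T$.

Evaluate $\Phi$ with the corrupted packet in the second position. The first position holds $(c',Mc')$ in event (a) and $(c',Mc'+\Delta)$ in event (b). By (2), in either event the value is
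$$\big((Ac')^T\Delta_b,\ (Ac')^TJ^T\Delta_b\big)+\text{a constant}.$$
If both coordinates were constant on the coset, then $\Delta_b$ and $J^T\Delta_b$ would both lie in $\operatorname{col}W$. We would have $\Delta_b=W\lambda$ and $J^TW\lambda=W\lambda'$ for some $\lambda,\lambda'$. Regularity would give $\lambda=0$, a contradiction.

So one coordinate is uniform on $\mathbb F$. This case accounts for at most $|\Omega_B|/q$ elements of $\Omega_B$.

*Case 2: $\Delta_b=0$ and $(\Delta_p,\Delta_a)\ne0$.* We count within $\Omega_A$. Fix a regular $A$ and the value of $B|_{\mathcal A}$, which again fix $\Delta$. The partners of $A$ form a translate of the space of matrices with all columns in $\ker U^T$. Hence $Bc'$ is uniform on a coset of $\ker U^T$.

Evaluate $\Phi$ with the corrupted packet in the first position. In either event the value is
$$\big(\Delta_a^TBc',\ (J\Delta_a+E_*\Delta_p)^TBc'\big)+\text{a constant}.$$
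If both coordinates were constant, we would have $\Delta_a=U\lambda$ and $JU\lambda+E_*\Delta_p=U\lambda'$. Regularity would give $\lambda=0$ and $\Delta_p=0$, a contradiction. This case accounts for at most $|\Omega_A|/q$ elements of $\Omega_A$.

The event therefore occurs on at most
$$|\Omega_B\setminus\Omega_A|+2\Lambda/q\le(18h^2+2)\Lambda/q$$
elements of $\Omega_B$. Claim A.1 gives $|\Omega_B|\ge\Lambda/2$, so its probability is at most $40h^2/q$. ∎

## Appendix B: Proof of Theorem 1

Step 1 is well defined, since $f(x)+f(y)-f(0)$ is a symmetric extension of $f$. Obliviousness and the blocklength $3m+10h$ are immediate.

For a set $\mathcal D$ of fewer than $k$ non-source nodes, put
$$\pi_{\mathcal D}(x)=\prod_{u\in\mathcal D}(1-x/\rho_u),\qquad \mathcal A_{\mathcal D}=\operatorname{span}\{c(x,\rho_u):x\in\mathbb F,\ u\in\mathcal D\}.$$
Knowing $(S_u)_{u\in\mathcal D}$ is equivalent to knowing $M|_{\mathcal A_{\mathcal D}}$. The symmetric polynomial $\pi_{\mathcal D}(x)\pi_{\mathcal D}(y)$ defines a linear functional on $\mathbb F^h$ that vanishes on $\mathcal A_{\mathcal D}$. Therefore
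$$c(x,y)\notin\mathcal A_{\mathcal D}\quad\text{whenever }x,y\notin\{\rho_u:u\in\mathcal D\}.\tag{5}$$

### Security Proof

Suppose $f$ and $f'$ agree on the labels of $\mathcal D$, and write $f'-f=\pi_{\mathcal D}\,g$. Adding
$$\pi_{\mathcal D}(x)\pi_{\mathcal D}(y)\big(g(x)+g(y)-g(0)\big)$$
is a bijection from the symmetric extensions of $f$ to those of $f'$. It preserves $P|_{\mathcal A_{\mathcal D}}$. Property 2 of Lemma 1 now gives the last statement of the theorem.

### Decoding Error Probability

Consider the *ideal execution*, in which each node's state is reset to its true value after it decodes. The real and ideal executions coincide up to the first decoding failure. It suffices to bound the probability of a failure in the ideal execution.

Fix $P$, the adversary's coins, and a node $v$. Define
$$\mathcal D_v=\begin{cases}\beta_{\rm obs}\setminus\{v\}&\text{(additive)},\\(\beta_{\rm obs}\setminus\{v\})\cup\{\text{parents of }v\text{ in }\beta_e\}&\text{(overwrite)}.\end{cases}\tag{6}$$
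By (1), $|\mathcal D_v|\le k-1$. Let $\mathcal A=\mathcal A_{\mathcal D_v}$.

An observed node before $v$ receives evaluations of its own true state, modified by the adversary's earlier choices. By induction along the order, the choices on the edges into $v$ are functions of $M|_{\mathcal A}$. In the additive model these choices are the errors. In the overwrite model every jammed parent of $v$ lies in $\mathcal D_v$, so its true packet is also determined by $M|_{\mathcal A}$. In both models, then, each error entering $v$ is a function of $M|_{\mathcal A}$.

Call a designated edge into $v$ *hidden* if its tail is not in $\mathcal D_v$. At most $k-1$ designated edges are not hidden. By (5), the header of a hidden edge lies outside $\mathcal A$. Apply Property 3 of Lemma 1 at most $d^2$ times. Except with probability $40h^2d^2/q$, both of the following hold:

- no wrong packet on a hidden edge agrees with itself;
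- no wrong packet agrees with the true packet of another, hidden, edge.

Assume this. After Step 3, every remaining packet on a hidden edge is true. A remaining wrong packet can thus agree only with packets on edges that are not hidden, so Step 4 rejects it.

At least $k$ designated edges have unjammed tails. Their packets all agree and are accepted. Hence $v$ interpolates $S_v$ correctly and outputs $Pc(0,\rho_v)=f(\rho_v)$.

A union bound over $v$, with $h\le d^2$, completes the proof. ∎

## Appendix C: Proof of Theorem 2

### Encoding

For $\alpha\in\mathbb F^r$ and $z=(z_0,\dots,z_{n-1})$, define
$$\psi_\alpha(z)=\sum_{j=0}^{n-1}z_j\,\alpha_1^{j_1}\cdots\alpha_r^{j_r},$$
where $j_1,\dots,j_r$ are the binary digits of $j$. This hash is linear in $z$, and we apply it to matrices column by column. For $z\ne0$ and uniform $\alpha$, it vanishes with probability at most $r/q$.

Each random polynomial below has degree less than $k$ in each variable. It is drawn uniformly with fresh randomness, subject to any stated constraint.

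*Step 1: Hash keys.* The source draws $\alpha(y)$ with values in $\mathbb F^r$ and computes the row vector
$$H(y)=\psi_{\alpha(y)}(X).$$
Its degree is at most $r(k-1)$. Let $\theta\in\mathbb F^\mu$ list its coefficients, where $\mu=\kappa(r(k-1)+1)$. Let $L_v$ be the matrix of the linear map $\theta\mapsto(H(\rho_v)G_v)^T$. It depends only on the label of $v$.

*Step 2: Shares and tags.* The source draws a scalar polynomial $\gamma(y)$ and two $\mathbb F^\mu$-valued polynomials $\Theta(x)$ and $R(x,y)$, subject to $\Theta(0)=\theta$. It sets
$$T(x,y)=\gamma(y)\Theta(x)+R(x,y).$$
It then runs Algorithm 1 on
$$f(x)=\big(\alpha(x),\ \gamma(x),\ \Theta(x),\ T(x,\cdot),\ R(\cdot,x)\big).$$
A dot indicates that all $k$ coefficients in that variable are listed. Thus $m=r+1+(2k+1)\mu$.

*Step 3: Opening.* Each designated edge $e$ into $v$ also carries
$$(\xi_e,\zeta_e)=\big(L_v\Theta(\rho_e),\ L_vT(\rho_e,\rho_v)\big).$$
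Its tail computes this from $f(\rho_e)$.

All these symbols travel together with the pairs of the packet scheme, in a single pass through the network.

### Decoding

Node $v$ first recovers $f(\rho_v)$ by Algorithm 1. It accepts a received opening $(\xi,\zeta)$ on edge $e$ if
$$\zeta=\gamma(\rho_v)\xi+L_vR(\rho_e,\rho_v).\tag{7}$$
From $k$ accepted values $\xi$, it interpolates $L_v\Theta(x)$. Evaluating at $0$ gives $H(\rho_v)G_v$.

It then keeps a pair $(c,z)$ exactly when $c=G_v\lambda$ for some $\lambda$ and
$$\psi_{\alpha(\rho_v)}(z)=H(\rho_v)G_v\lambda.\tag{8}$$

### Security Proof

For a set $\mathcal D$ of fewer than $k$ non-source nodes, let
$$\mathsf V(\mathcal D)=\big(S_u,\ L_u\Theta(\cdot)\big)_{u\in\mathcal D}.$$
By (7), this determines every correct auxiliary transmission into $\mathcal D$. It also determines every correct auxiliary transmission out of $\mathcal D$.

**Claim C.1.** *Given $(X,\alpha,\gamma)$, the distribution of $\mathsf V(\mathcal D)$ depends only on $\big(XG_u,\alpha(\rho_u),\gamma(\rho_u)\big)_{u\in\mathcal D}$.*

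*Proof:* Let $(X,\alpha,\gamma)$ and $(X',\alpha',\gamma')$ give the same values of these quantities, and let $\theta,\theta'$ be their coefficient vectors. Since $H(\rho_u)G_u=\psi_{\alpha(\rho_u)}(XG_u)$, we have $L_u\theta=L_u\theta'$ for all $u\in\mathcal D$. Define
$$\Theta'(x)=\Theta(x)+\pi_{\mathcal D}(x)(\theta'-\theta),$$
$$R'(x,y)=R(x,y)+\big(\gamma(y)-\gamma'(y)\big)\Theta(x).$$
This is a bijection between the two sample spaces of $(\Theta,R)$. For $u\in\mathcal D$, it preserves $L_u\Theta(\cdot)$, $\Theta(\rho_u)$ and $R(\cdot,\rho_u)$. It also preserves $T(\rho_u,\cdot)$, because
$$\gamma'(y)\Theta'(\rho_u)+R'(\rho_u,y)=\gamma(y)\Theta(\rho_u)+R(\rho_u,y).$$
Hence it preserves $f(\rho_u)$. The last statement of Theorem 1 proves the claim. ∎

Take $\mathcal D=\beta_{\rm obs}$ and average over $\alpha$ and $\gamma$. This gives Property 2.

The claim has a second consequence. Given $X$ and $\mathsf V(\mathcal D)$, the pair $(\alpha,\gamma)$ is uniform among the polynomials with the observed values on $\mathcal D$. Since $|\mathcal D|<k$,
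$$\big(\alpha(\rho_v),\gamma(\rho_v)\big)\text{ is uniform given }X\text{ and }\mathsf V(\mathcal D),\quad\text{for every }v\notin\mathcal D.\tag{9}$$

### Decoding Error Probability

Extend the ideal execution so that each node continues with its true auxiliary state and with exactly the genuine pairs it received. Again, the real execution coincides with it up to the first failure. Fix $X$, the adversary's coins, and the private coins of the packet scheme.

*Failure of Algorithm 1.* Condition also on $\alpha,\gamma,\Theta,R$ and $P$. Only the randomness of the encoder in Lemma 1 remains. The data pairs can depend on it only through earlier choices of the adversary. The induction in Appendix B therefore applies unchanged, and the total failure probability is at most $40d^6|\mathcal V|/q$.

*Failure of a later test.* Remove that extra conditioning, and fix a node $v$. By the same induction, the pairs arriving at $v$ and the errors in its incoming openings are functions of $\mathsf V(\mathcal D_v)$, with $\mathcal D_v$ as in (6). By (9), they are independent of $\alpha(\rho_v)$ and $\gamma(\rho_v)$.

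An opening with error $(\Delta_\xi,\Delta_\zeta)$ and $\Delta_\xi\ne0$ passes (7) only if $\Delta_\zeta=\gamma(\rho_v)\Delta_\xi$. This has probability at most $1/q$. At least $k$ correct openings pass, so in the absence of such an event, $v$ recovers $H(\rho_v)G_v$.

With this value, every genuine pair passes (8). A pair with $c\in\operatorname{col}G_v$ and $z\ne Xc$ passes only if $\psi_{\alpha(\rho_v)}(z-Xc)=0$. This has probability at most $r/q$.

The sum of all failure probabilities is at most
$$\big(40d^6|\mathcal V|+d|\mathcal V|+r|\mathcal E|\big)/q,$$
which proves Property 1.

### Rate Analysis

We have $\mu\le\kappa rk$, and hence $m\le5\kappa rk^2$. The auxiliary code uses at most $3m+10h+2\kappa\le27\kappa rk^2$ symbols per edge. ∎

## Appendix D: Proofs of Theorem 3 and the Corollaries

### Encoding and Decoding

Let $\kappa=k(k+1)/2$, draw $X\in\mathbb F^{n\times\kappa}$ uniformly, and write
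$$F(x,y)=Xc(x,y)=\sum_{j<k}x^jF_j(y).$$
Put $\sigma_v=\tau_i$ if $v\in\mathcal T_i$, and $\sigma_v=\rho_v$ otherwise. Let the columns of $G_v$ form a basis of $\operatorname{span}\{c(x,\sigma_v):x\in\mathbb F\}$.

Only designated edges are used. An edge $e$ into $v$ carries $F(\rho_e,\sigma_v)$, with the implied header $c(\rho_e,\sigma_v)$. Node $v$ filters its packets by Theorem 2 and interpolates $F(\cdot,\sigma_v)$ from $k$ of those kept. By symmetry, a non-terminal node can then compute all its outgoing packets. The key of $\mathcal T_i$ is
$$K_i=\big(F_\ell(\tau_i),\dots,F_{k-1}(\tau_i)\big)\in\mathbb F^{nC}.$$

At least $k$ designated edges into each node are unjammed, so every node decodes in the ideal execution. The stated $N$ and $\epsilon$ follow from Theorem 2, since $\kappa\le d^2$ and at most $d|\mathcal V|$ edges are used. Apart from sampling $B$, all operations are linear algebra and polynomial arithmetic on objects of polynomial size.

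### Security Proof

Suppose no terminal of $\mathcal T_i$ is observed, and write $\tau=\tau_i$. Choose a monic polynomial $\pi$ of degree $\ell$ that vanishes at $\sigma_u$ for all $u\in\beta_{\rm obs}$, but not at $\tau$. For an $\mathbb F^n$-valued polynomial $g$ of degree less than $C$, add to $F$ the symmetric polynomial
$$\pi(x)\pi(y)\big(g(x)+g(y)-g(\tau)\big).\tag{10}$$
This preserves $XG_u$ for every observed node $u$. It changes $F(x,\tau)$ by $\pi(\tau)\pi(x)g(x)$. As $g$ varies, the coefficients of $x^\ell,\dots,x^{k-1}$ in this change take every possible value. Thus $K_i$ is uniform and independent of $(XG_u)_{u\in\beta_{\rm obs}}$.

In the ideal execution, the adversary's view is a function of its coins, these values, and the correct auxiliary transmissions into observed nodes. By Property 2 of Theorem 2, this view is independent of $K_i$. The real view equals it with probability at least $1-\epsilon$, and always does so if no symbol is altered. ∎

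### Proof of Corollary 1

Take $\sigma_v=\rho_v$ for all nodes. Following [4], draw $F$ uniformly subject to two conditions:

- $F$ has no monomial $x^iy^j$ with both $i,j>\ell$;
- $(F_\ell(0),\dots,F_{k-1}(0))$ is the secret.

The share of $v$ is $(F_\ell(\rho_v),\dots,F_{k-1}(\rho_v))$. Reliability is as above, because Theorem 2 holds for every $X$.

For $j>\ell$, the polynomial $F_j$ has degree at most $\ell$, so $\ell+1$ shares determine it. By symmetry, these polynomials determine the coefficients of $F_\ell$ in degrees above $\ell$. The same shares then determine $F_\ell$, and hence the secret.

For secrecy, use (10) with $\tau=0$. This shift respects the first condition and preserves the observed data. A suitable $g$ moves any secret to any other. The rest of the security proof is unchanged. ∎

### Proof of Corollary 2

Let $X\in\mathbb F^{n\times\kappa}$ be the message, and take $G_v=I$. The source starts with the $\kappa$ packets whose headers are unit vectors. On each outgoing edge, a node sends a fresh uniform linear combination of the pairs it kept, including the header. Theorem 2 gives the blocklength and reduces the analysis to the ideal execution.

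We use the path argument of [20]. Fix a terminal and $\kappa$ edge-disjoint paths to it with no jammed inner node. Assign each path a different unit header. Replace that header by the header on each successive edge of the path as the edge is filled.

Suppose the $\kappa$ current headers form a basis. The sender on the next edge has kept the packet whose header is being replaced. Its uniform combination therefore falls in the span of the other $\kappa-1$ headers with probability $1/q$, whatever other genuine pairs it holds. So the terminal recovers $X$ except with probability $|\mathcal E|/q$. A union bound over terminals gives the stated error probability.

For optimality, let the nodes of a minimizing deleted set emit independent uniform noise. Their outputs carry no information, so the cut-set bound limits the rate to $\kappa$. ∎

## Appendix E: Proof of Theorem 4

The network has $d$ relays, each joined to the source by $d$ parallel edges. Each relay has one edge to every terminal. Let $j=\ell_e+\ell_{oe}$ and $Q=q^N$. Partition the relays into sets $\mathcal R_1,\mathcal R_2,\mathcal R_3$ with
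$$|\mathcal R_1|,|\mathcal R_2|\le j,\qquad |\mathcal R_3|=\max\{0,d-2j\}.$$

Fix a terminal. Let $Y_1,Y_2,Y_3$ be its uncorrupted inputs from the three sets, and let $K$ be the key. By secrecy, the inputs from any $\ell$ or fewer relays are independent of $K$. Beyond such a set, $Y_3$ contains at most $C_0$ further inputs. The probability of guessing $K$ from $Y_3$ is therefore at most $Q^{C_0}$ divided by the number of keys, which is at most $1/2$.

Draw $(K',Y_1',Y_2')$ as a conditionally independent copy of $(K,Y_1,Y_2)$ given $Y_3$. Then $\Pr(K\ne K')\ge1/2$.

Call the terminal *$i$-vulnerable* in an execution if some replacement of its input from $\mathcal R_i$ makes it decode incorrectly. When $K\ne K'$, its output on $(Y_1,Y_2',Y_3)$ differs from $K$ or from $K'$. In the first case it is 2-vulnerable in the original execution. In the second it is 1-vulnerable in the copy. Hence
$$\Pr(\text{1-vulnerable})+\Pr(\text{2-vulnerable})\ge1/2.$$
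Summing over terminals, there is an $i\in\{1,2\}$ for which the number $D$ of $i$-vulnerable terminals satisfies $\mathbb E D\ge|\mathcal T|/4$.

The adversary jams $\mathcal R_i$ with independent uniform symbols on all outgoing edges. In both error models, the received symbols are then independent and uniform. Given the source's randomness, the terminals fail independently, and each $i$-vulnerable terminal fails with probability at least $p=Q^{-j}$. By concavity of $1-(1-p)^D$ in $D$,
$$\epsilon\ \ge\ \mathbb E\big[1-(1-p)^D\big]\ \ge\ \tfrac14\big(1-(1-p)^{|\mathcal T|}\big)\ \ge\ \tfrac14\big(1-e^{-p|\mathcal T|}\big).$$
Since $\epsilon\le1/8$, this gives $p|\mathcal T|\le-\ln(1-4\epsilon)\le8\epsilon$. Thus $q^{Nj}\ge|\mathcal T|/(8\epsilon)$. ∎
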